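# Writing on Dirty Paper with Matrix Resizing: High-SNR Outage Performance and an Application to Quasi-Static Fading Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirty paper coding (DPC) loses nothing in outage probability when the sum of the input and the interference is multiplied by a quasi-static scalar that only the decoder knows. This paper treats the case in which the scalar is replaced by an $N\times M$ matrix. The input power is $P$ per antenna, and the interference is white Gaussian with power $Q=P^\gamma$, $\gamma>1$. Let $\kappa=M-(M-N)^+\gamma$. For every fading law with a density, as $P\to\infty$, the outage capacity is determined to within $o(1)$ if $\kappa>0$, and is shown to vanish if $\kappa<0$. For nondegenerate Gaussian fading, the optimal diversity-multiplexing tradeoff over codes of unrestricted block length is determined at all positive multiplexing gains. The converses rest on a mutual information inequality for randomly rotated channels, whose error term does not depend on the block length. As an application, the outage capacity region of a quasi-static multi-antenna broadcast channel (BC) is found to within a constant, when the decoders have one antenna each, fading laws with densities, and widely separated high signal-to-noise ratios (SNR).

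## I. Introduction

We study the following multi-antenna form of the dirty paper channel with resizing of Zhang, Kotagiri and Laneman [1]:
$$
Y_i=H(X_i+S_i)+Z_i,\qquad i=1,\dots,n. \tag{1}
$$
The inputs lie in $\mathbb C^M$ and satisfy $\frac1n\sum_i\mathbf E\|X_i\|^2\le MP$. The interference vectors $S_i$ are i.i.d. $\mathcal{CN}(0,Q\mathbf I)$, and the noise vectors $Z_i\in\mathbb C^N$ are i.i.d. $\mathcal{CN}(0,\mathbf I)$. The matrix $H$ is drawn once and held for the whole block. The message, interference, noise and $H$ are independent. The encoder knows the interference non-causally, and knows only the law of $H$. The decoder knows $H$ but not the interference.

A code of rate $R$ has $\lceil e^{nR}\rceil$ equiprobable messages. We use two measures of performance:

- *Outage capacity:* for $\epsilon\in(0,1)$, $C_\epsilon$ is the supremum of rates for which some sequence of codes, with $n\to\infty$, has vanishing error probability on a set of realizations of $H$ of probability at least $1-\epsilon$.
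- *Minimum error probability:* $p^*(R)$ is the infimum, over all block lengths and all codes of rate $R$, of the error probability averaged over $H$.

Logarithms are natural, $\|\cdot\|$ is the Frobenius norm, and $m:=\min(M,N)$.

For $M=N=1$, it is shown in [1] that Costa's scheme [2], tuned to the target rate, has the outage probability of the channel without interference, however large $Q$ is. For matrix channels, achievable rates have been developed in the ergodic case [3]–[5] and for slow fading [6]. In particular, the full ergodic pre-log survives when $Q/P$ is held fixed [4]. For the quasi-static channel (1), we know of no earlier converse beyond the one that reveals the interference to the decoder.

The obstacle is that one encoder must serve a continuum of channels. The single-letter formula of Gel'fand and Pinsker [7] treats one channel at a time, and for each fixed $H$ it gives the interference-free capacity. Arguments that draw fresh randomness from the fading at each channel use [8], [9] do not apply, since $H$ is drawn only once.

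In this paper we show that the robustness found in [1] fails for matrices when $Q=P^\gamma$ with $\gamma>1$, and we compute the loss. The governing quantity is
$$
F(H):=\log\det\big(\mathbf I+(P+Q)H^*H\big)-M\log\Big(1+\frac QP\Big). \tag{2}
$$
At high SNR, the channel behaves like an interference-free channel of power $P+Q$ that must carry $M\log(1+Q/P)$ additional nats. This holds even when the decoder observes fewer than $M$ dimensions.

Section II proves the inequality behind the converses. Section III gives the main results, namely the high-SNR outage capacity for fading with a density, outside one critical value of $\gamma$ (Proposition 3), and the diversity-multiplexing tradeoff for nondegenerate Gaussian fading (Proposition 4). For example, with two transmit antennas and one receive antenna, the pre-log is $(2-\gamma)^+$, and the outage capacity itself tends to zero for $\gamma>2$. This is so for every fixed density, however tightly it is concentrated around a value known to the encoder. Section IV applies the inequality to quasi-static BC with widely separated SNR.

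## II. Effect of a Random Rotation

### A. Some Preliminaries

Let $V$ be any random $M\times n$ complex matrix with $\mathbf E\|V\|^2<\infty$, and let $W$ be any finite-valued random variable, possibly dependent on $V$. For an $M\times M$ matrix $\Lambda\succeq0$, define
$$
f(\Lambda):=\frac1n I\big(V;\Lambda^{1/2}V+Z\,\big|\,W\big),
$$
where $Z$ has i.i.d. $\mathcal{CN}(0,1)$ entries and is independent of $(V,W)$.

For any matrix $H$ with $M$ columns, $H^*(HV+Z)$ is a sufficient statistic, so $I(V;HV+Z|W)=nf(H^*H)$. We call $H^*H$ the *precision* of this observation. Stacking observations with independent noises adds their precisions. Hence $f$ is nondecreasing, and for $\Lambda,A,B\succeq0$ it has the standard submodularity property
$$
f(\Lambda+A)+f(\Lambda+B)\ \ge\ f(\Lambda)+f(\Lambda+A+B). \tag{3}
$$
Indeed, if $Y_\Lambda,Y_A,Y_B$ are observations with these precisions and independent noises, the left side minus the right side is $\frac1nI(Y_A;Y_B|Y_\Lambda,W)$. Taking $\Lambda=0$ gives
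$$
f(A+B)\le f(A)+f(B). \tag{4}
$$

For $\Lambda\succ0$ we have
$$
f(\Lambda)-\log\det\Lambda=\tfrac1n h(V+\Lambda^{-1/2}Z\,|\,W)-M\log\pi e.
$$
Adding independent noise cannot reduce differential entropy. Therefore
$$
0\le f(\Lambda')-f(\Lambda)\le\log\det\Lambda'-\log\det\Lambda,\qquad 0\prec\Lambda\preceq\Lambda'. \tag{5}
$$

For any $c\in[0,\infty]$, the truncation $\min(f,c)$ also satisfies (3). If neither term on the left of (3) exceeds $c$, truncation can only lower the right side. If one of them exceeds $c$, it becomes $c$, which is at least the truncated last term. The other is at least the truncated $f(\Lambda)$, by monotonicity.

Throughout, $\Theta$ is a Haar-distributed $M\times M$ unitary matrix. For $x\in\mathbb R^M$, put
$$
\phi_c(x):=\mathbf E\min\Big\{f\big(\Theta^*\,\mathrm{diag}(e^{x_1},\dots,e^{x_M})\,\Theta\big),\,c\Big\}.
$$
This function is symmetric. By (5), it is nondecreasing and $1$-Lipschitz in each coordinate.

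### B. Two-Antenna Case

Let $M=2$, and fix $u\in\mathbb R$ and $s,t\ge0$. Set
$$
\Lambda=e^{u-t}\begin{pmatrix}e^{s}&0\\0&e^{-s}\end{pmatrix},\qquad
v_\pm=\sqrt{\frac{e^{2t}-1}{2}}\;\Lambda^{1/2}\begin{pmatrix}1\\ \pm1\end{pmatrix}.
$$
Then $\Lambda+v_+v_+^*+v_-v_-^*=e^{2t}\Lambda$. Each of the two matrices $\Lambda+v_\pm v_\pm^*$ has determinant $e^{2u}$ and trace $2e^u\cosh s\cosh t$. Its eigenvalues are therefore $e^{u+s'}$ and $e^{u-s'}$, where
$$
\cosh s'=\cosh s\,\cosh t. \tag{6}
$$
Conjugate all these matrices by $\Theta$, apply (3) to $\min(f,c)$, and average. With $\phi=\phi_c$, we obtain
$$
\phi(u+s',u-s')\ \ge\ \tfrac12\phi(u+t+s,\,u+t-s)+\tfrac12\phi(u-t+s,\,u-t-s). \tag{7}
$$

Now let $s'\ge s\ge0$ be arbitrary. For an integer $j\geq1$, choose $t_j\geq 0$ with $(\cosh t_j)^j=\cosh s'/\cosh s$, and apply (7) $j$ times with $t=t_j$. The half-difference of the two coordinates falls from $s'$ to $s$, while their mean takes $j$ independent steps of $\pm t_j$. As $j\to\infty$,
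$$
jt_j^2\ \to\ \sigma^2:=2\log\frac{\cosh s'}{\cosh s}\ \le\ 2(s'-s). \tag{8}
$$
Since $\phi$ is Lipschitz and the variances are bounded, the central limit theorem gives
$$
\phi(u+s',u-s')\ \ge\ \mathbf E\,\phi(u+\sigma\xi+s,\ u+\sigma\xi-s),\qquad \xi\sim\mathcal N(0,1). \tag{9}
$$

For $M>2$, the same argument applies to any two coordinates with the others held fixed. We simply pad $v_\pm$ with zeros.

### C. General $M$-Antenna Case

Let $\chi$ be the norm of a standard real Gaussian vector of dimension $M-1$. For $L\ge0$ and $D\in\mathbb R$, define
$$
\psi(L,D):=M\,\mathbf E\big[\sqrt L\,\chi-D\big]^+.
$$
We have $\mathbf E\chi\le\sqrt M$ and $\mathbf E\chi^4\le M^2$, and $[y-D]^+\le y^4/D^3$ for $D>0$. Hence
$$
\psi(L,0)\le M\sqrt{ML},\qquad \psi(L,D)\le M^3L^2/D^3\quad(D>0). \tag{10}
$$

**Proposition 1.** *Let $\Lambda\succ0$ have eigenvalues $\lambda_1,\dots,\lambda_M$ with geometric mean $\lambda$, and put $L=\sum_i|\log(\lambda_i/\lambda)|$. For every $n$, every $(V,W)$ as above, and every $\mu>0$,*
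$$
\mathbf E\big[f(\mu\mathbf I)-f(\Theta^*\Lambda\Theta)\big]^+\le\psi\Big(L,\log\frac\lambda\mu\Big), \tag{11}
$$
$$
\mathbf E\,f(\Theta^*\Lambda\Theta)\ \ge\ f(\mu\mathbf I)-M\log\frac\mu\lambda-\psi\Big(L,\log\frac\mu\lambda\Big). \tag{12}
$$

Thus, for any input, most rotations of an ill-conditioned channel convey nearly as much as the perfectly conditioned channel with the same determinant, or more. A single rotation is used for all $n$ channel uses.

*Proof of Proposition 1:* Let $\phi:\mathbb R^M\to\mathbb R$ be symmetric, Lipschitz and nondecreasing, and suppose it satisfies (7) in every pair of coordinates whenever (6) holds. It then satisfies (9). For $x\in\mathbb R^M$, let $\bar x$ be the mean of the coordinates and let $L=\sum_i|x_i-\bar x|$. Writing $\mathbf 1$ for the all-ones vector, we claim that
$$
\phi(x)\ \ge\ \mathbf E\,\phi\big((\bar x-\sqrt L\,\chi)\mathbf 1\big). \tag{13}
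$$

If $x\ne\bar x\mathbf 1$, pick $x_i>\bar x>x_j$. Transfer the amount $\tau=\min(x_i-\bar x,\bar x-x_j)$ from coordinate $i$ to coordinate $j$, and call the result $x'$. The half-difference of the pair decreases by $\tau$ and remains nonnegative. By (8), (9) and monotonicity, for every real $b$,
$$
\phi(x-b\mathbf 1)\ge\mathbf E\,\phi\big(x'-(b+\sigma|\xi|)\mathbf 1\big),
$$
where $\sigma^2\le2\tau$ does not depend on $b$.

Each transfer brings one more coordinate to $\bar x$. So at most $M-1$ transfers lead to $\bar x\mathbf 1$, and their amounts sum to $L/2$. Iterating,
$$
\phi(x)\ge\mathbf E\,\phi\Big(\big(\bar x-\textstyle\sum_l\sigma_l|\xi_l|\big)\mathbf 1\Big),\qquad\sum_l\sigma_l^2\le L,
$$
with independent standard Gaussians $\xi_l$. The Cauchy–Schwarz inequality now gives (13).

Take $x_i=\log\lambda_i$. To prove (11), apply (13) to $\phi_c$ with $c=f(\mu\mathbf I)$. The left side of (11) equals $c-\phi_c(x)$. By (13) and then (5), it is at most
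$$
\mathbf E\big[f(\mu\mathbf I)-f(\lambda e^{-\sqrt L\chi}\,\mathbf I)\big]^+\le M\,\mathbf E\big[\sqrt L\chi-\log(\lambda/\mu)\big]^+.
$$

To prove (12), use $\phi(y)=\phi_\infty(-y)+\sum_iy_i$. This function is symmetric and Lipschitz, and it is nondecreasing by (5). It satisfies (7), because for symmetric functions (7) is preserved by $y\mapsto-y$, and because $\sum_iy_i$ satisfies (7) with equality. Applying (13) at $y=-x$, and writing $\lambda'=\lambda e^{\sqrt L\chi}$, we get
$$
\phi_\infty(x)-M\log\lambda\ \ge\ \mathbf E\big[f(\lambda'\mathbf I)-M\log\lambda'\big].
$$
By (5), the expression in brackets is at least $f(\mu\mathbf I)-M\log\mu-M[\log(\lambda'/\mu)]^+$. This yields (12). ∎

*Discussion:*

(1) A single use of (7), with $s=0$, compares a channel with two perfectly conditioned channels whose log-precisions are displaced by $\pm s'$. This is the familiar antenna-symmetry argument for isotropic fading; see, e.g., [10]. The new step is (6), which allows the comparison to be made in many small moves with no additive loss. The displacement then falls from $s'$ to order $\sqrt{s'}$.

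(2) Proposition 1 can be viewed as an entropy projection theorem. For $n=1$ it is in the spirit of Marstrand's theorem [11]. Related estimates for well-spaced tubes in two and three dimensions appear in [12], and submodularity is used to prove projection estimates in [13]. For coding, what matters is that the bound is uniform in $n$.

(3) The fading need not be isotropic, because of the following *transfer principle*. Let $\mathcal B_j$ be measurable sets of $N\times M$ matrices such that $\Pr[H_0\Theta\in\mathcal B_j]\to0$ for every fixed full-rank $H_0$. Then $\Pr[H\in\mathcal B_j]\to0$ for every random $H$ with a density. For i.i.d. Rayleigh fading, this follows from unitary invariance and bounded convergence. Every law with a density is absolutely continuous with respect to the Rayleigh law, which gives the general case.

## III. Quasi-Static Case

### A. Achievable Rate

We use the binning scheme of [2], [7] with $X\sim\mathcal{CN}(0,P\mathbf I)$ independent of $S$, and with auxiliary variable $U=X+S$. For a fixed realization $H$,
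$$
I(U;Y)-I(U;S)=F(H)=\log\det\Big(PH^*H+\frac{P}{P+Q}\mathbf I\Big). \tag{14}
$$
Neither the codebook nor the bin size, which is set by $I(U;S)=M\log(1+Q/P)$, involves $H$. As in [1], one random code of rate $R$ therefore has vanishing error probability at every $H$ with $F(H)>R$. Averaging over this set and passing to a subsequence gives deterministic codes with the same property at almost every such $H$. Consequently,
$$
p^*(R)\le\Pr[F(H)\le R],\qquad\text{and}\qquad C_\epsilon\ge R\ \text{ if }\ \Pr[F(H)\le R]\le\epsilon. \tag{15}
$$
This scheme is standard. The rest of the section establishes its high-SNR optimality among all codes.

### B. Finite SNR Behavior

Fix an arbitrary code with message $W$, and regard $X,S,Y$ as matrices with $n$ columns. Define $f$ as in Section II, with $V=X+S$. For a fixed matrix $H$ with any number of rows, let
$$
J(H):=\tfrac1nI(W;HV+Z).
$$

By the triangle inequality in $L^2$,
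$$
\tfrac1n\mathbf E[VV^*]\preceq Q'\mathbf I,\qquad Q':=\big(\sqrt Q+\sqrt{MP}\big)^2.
$$
We have $I(W;Y)=I(V;Y)-I(V;Y|W)$, and Gaussian inputs maximize $I(V;Y)$. Therefore
$$
0\le J(H)\le\log\det(\mathbf I+Q'H^*H)-f(H^*H). \tag{16}
$$
In particular $f(\nu\mathbf I)\le M\log(1+\nu Q')$ for $\nu>0$. By (4),
$$
J(H)\le\log\det(\mathbf I+Q'H^*H)-f(H^*H+\nu\mathbf I)+M\log(1+\nu Q'). \tag{17}
$$

Next consider the observation $\tilde Y=V+Z/\sqrt\mu$, which has precision $\mu\mathbf I$. The difference $\tilde Y-S=X+Z/\sqrt\mu$ has average power at most $P+1/\mu$ per entry. Since $S$ is independent of $W$,
$$
f(\mu\mathbf I)\ge\frac1nI(S;\tilde Y|W)\ge\frac1n\big[h(S)-h(S-\tilde Y)\big]\ge M\log\frac{Q}{P+1/\mu}. \tag{18}
$$

Inequality (18) says that the encoder cannot hide the interference from a perfectly conditioned observer. Proposition 1 carries this over to the actual decoder.

**Proposition 2.** *Let $Q\ge P$. For every code, of any block length, and every fixed $H$,*
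$$
\mathbf E\big[J(H\Theta)-F(H)^+-M\log(16M)\big]^+\le M^2\sqrt{\log(1+4MQ\|H\|^2)}. \tag{19}
$$

*Proof of Proposition 2:* Let $\Lambda=H^*H+\mathbf I/Q'$, with $\lambda$ and $L$ as in Proposition 1. Then $\log\det(\mathbf I+Q'H^*H)=M\log(Q'\lambda)$. Put
$$
\delta(\Theta)=[f(\lambda\mathbf I)-f(\Theta^*\Lambda\Theta)]^+.
$$
Using (17) with $\nu=1/Q'$ and (18) with $\mu=\lambda$, we get
$$
J(H\Theta)\le M\log(2Q'/Q)+M\log(1+P\lambda)+\delta(\Theta).
$$
Since $Q'\ge P+Q$, (14) gives $M\log(P\lambda)\le F(H)$. Hence $M\log(1+P\lambda)\le F(H)^++M\log2$.

Finally, $Q'\le4MQ$ and $L\le M\log(1+Q'\|H\|^2)$. By (10) and (11), $\mathbf E\,\delta(\Theta)\le M\sqrt{ML}$, and (19) follows. ∎

### C. Asymptotics of the Outage Capacity

Let $\Delta(H)$ be the product of the $m$ largest eigenvalues of $H^*H$, and let
$$
G(\epsilon):=\sup\{g:\Pr[\Delta(H)\le g]\le\epsilon\}.
$$
When $H$ has a density, $0<G(\epsilon)<\infty$.

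**Proposition 3.** *Let $H$ have any fixed density on $\mathbb C^{N\times M}$, and fix $\epsilon\in(0,1)$. Let $Q=P^\gamma$ with $\gamma>1$, and put $\kappa=M-(M-m)\gamma$. As $P\to\infty$,*
$$
C_\epsilon=\begin{cases}\kappa\log P+\log G(\epsilon)+o(1),&\kappa>0,\\[2pt] O(\sqrt{\log P}),&\kappa=0,\\[2pt] o(1),&\kappa<0.\end{cases} \tag{20}
$$
*Moreover, if $N<M$ and $P$ is fixed, then $C_\epsilon\to0$ as $Q\to\infty$.*

For $N\ge M$, (20) matches the interference-free outage capacity. The substance of the proposition is the case $N<M$, which is the usual one on a downlink.

*Proof of Proposition 3:* From (14),
$$
F(H)\ge\kappa\log P+\log\Delta(H)-(M-m)\log(1+P/Q).
$$
Together with (15), this proves achievability for $\kappa>0$.

For the converse, let $P=P_j\to\infty$. Along a sequence of codes of rate $R$, Fano's inequality gives $\liminf J(H)\ge R$ at every $H$ where the error probability vanishes. So for each $j$ we can choose one code with
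$$
\Pr\big[J(H)\ge C_\epsilon-1/j\big]\ge1-\epsilon-1/j. \tag{21}
$$
Below, $J$ and $f$ refer to the $j$th code.

Fix a full-rank matrix $H_0$. Let $\Lambda=H_0^*H_0+\nu\mathbf I$, where $\nu$ will be either $1/(Q\log Q)$ or $(\log Q)/Q$. With either choice,
$$
P\lambda=P^{\kappa/M+o(1)},\qquad L=O(\log P).
$$
Choose $\mu$ so that $P\mu=P^{\kappa/(2M)}$. For $\kappa\ne0$, $|\log(\lambda/\mu)|$ grows like a positive multiple of $\log P$, and (10) gives
$$
\psi\big(L,|\log(\lambda/\mu)|\big)\to0. \tag{22}
$$
Note also that $Q'/Q\to1$.

*Case $\kappa>0$.* Take $\nu=1/(Q\log Q)$, so that the last term of (17) vanishes in the limit. We have
$$
\log\det(\mathbf I+Q'H_0^*H_0)=m\log Q+\log\Delta(H_0)+o(1).
$$
Since $P\mu\to\infty$, (18) gives $f(\mu\mathbf I)\ge M\log(Q/P)-o(1)$. Substituting into (17),
$$
J(H_0\Theta)\le\kappa\log P+\log\Delta(H_0)+o(1)+\big[f(\mu\mathbf I)-f(\Theta^*\Lambda\Theta)\big]^+,
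$$
where the $o(1)$ term does not depend on $\Theta$. Here $\lambda>\mu$ for large $j$, so the last term tends to zero in mean by (11) and (22). Since $\Delta(H_0\Theta)=\Delta(H_0)$, the transfer principle gives, for every $\eta>0$,
$$
\Pr\big[J(H)\le\kappa\log P+\log\Delta(H)+\eta\big]\to1. \tag{23}
$$

If $g>G(\epsilon)$, the event $\{\Delta(H)\le g\}$ has probability greater than $\epsilon$. For large $j$, it therefore meets the intersection of the events in (21) and (23). Thus
$$
C_\epsilon\le\kappa\log P+\log g+\eta+1/j.
$$
Letting $j\to\infty$, and then $\eta\downarrow0$ and $g\downarrow G(\epsilon)$, completes this case.

*Case $\kappa<0$.* Take $\nu=(\log Q)/Q$. Increasing the precision cannot decrease $J$. Hence (16), applied at precision $\Theta^*\Lambda\Theta$, gives
$$
J(H_0\Theta)\le M\log(Q'\lambda)+M\log\Big(1+\frac1{\nu Q'}\Big)-f(\Theta^*\Lambda\Theta).
$$
Now $\mu>\lambda$ for large $j$, and $P\mu\to0$. By (12), (18) and (22),
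$$
\mathbf E f(\Theta^*\Lambda\Theta)\ge M\log(Q\lambda)-M\log(1+P\mu)-o(1)=M\log(Q\lambda)-o(1).
$$
It follows that $\mathbf E J(H_0\Theta)\to0$. Since $J\ge0$, the transfer principle shows that $J(H)\to0$ in probability. By (21), $C_\epsilon\to0$.

*Case $\kappa=0$.* Here $F(H_0)$ stays bounded, so Proposition 2 gives $\mathbf EJ(H_0\Theta)=O(\sqrt{\log P})$. Suppose that $C_\epsilon/\sqrt{\log P}\to\infty$ along some sequence $P_j$. Markov's inequality and the transfer principle would then give $\Pr[J(H)\ge C_\epsilon-1/j]\to0$, contradicting (21).

For the last assertion, choose $\gamma>M/(M-N)$. Since $C_\epsilon$ is nondecreasing in $P$, for large $Q$ we may raise the fixed $P$ to $Q^{1/\gamma}$ and apply the case $\kappa<0$. ∎

### D. Diversity-Multiplexing Tradeoff

Let $d^*(\cdot)$ be the piecewise linear function through the points $(k,(M-k)(N-k))$, $k=0,\dots,m$, extended by zero beyond $m$. Zheng and Tse [14] show that, if $H$ has i.i.d. $\mathcal{CN}(0,1)$ entries, then for $0<x\le m$ and $\rho\to\infty$,
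$$
\Pr\big[\log\det(\mathbf I+\rho H^*H)\le x\log\rho\big]=\rho^{-d^*(x)+o(1)}. \tag{24}
$$
By monotonicity, (24) extends to all $x>0$. The curve $d^*$ is the optimal tradeoff without interference.

We call the fading *nondegenerate Gaussian* if the real and imaginary parts of the entries of $H$ are jointly Gaussian, with any mean and a positive definite covariance. This includes Rayleigh and Rician fading with any nonsingular correlation.

**Proposition 4.** *Let the fading be nondegenerate Gaussian, and let $Q=P^\gamma$ with $\gamma\ge1$. For every $r>0$,*
$$
\lim_{P\to\infty}\frac{-\log p^*(r\log P)}{\log P}=d_\gamma(r):=\gamma\,d^*\Big(M-\frac{M-r}{\gamma}\Big). \tag{25}
$$

*Proof of Proposition 4:* The density of $H$ lies between constant multiples of two densities with i.i.d. $\mathcal{CN}(0,v)$ entries, for two values of $v$. It therefore suffices to treat such densities.

We have $P+Q=P^{\gamma+o(1)}$ and $M\log(1+Q/P)=(M(\gamma-1)+o(1))\log P$. From (2), (24) and the continuity of $d^*$, for every $y>0$,
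$$
\Pr[F(H)\le y\log P]=P^{-d_\gamma(y)+o(1)}. \tag{26}
$$
With (15), this proves achievability.

For the converse, fix $\eta\in(0,r)$ and let
$$
\mathcal E=\{H:\ F(H)\le(r-\eta)\log P,\ \|H\|\le\log P\}.
$$
This set is invariant under $H\mapsto H\Theta$. The probability that $\|H\|>\log P$ decays faster than any power of $P$. So (26) gives $\Pr[\mathcal E]=P^{-d_\gamma(r-\eta)+o(1)}$.

Take any code of rate $r\log P$ and any $H_0\in\mathcal E$. By Proposition 2 and Markov's inequality, with probability at least $1/2$ over $\Theta$,
$$
J(H_0\Theta)\le(r-\eta)\log P+O(\sqrt{\log P}).
$$
The implied constant depends only on $M$ and $\gamma$. At each such realization, Fano's inequality bounds the error probability below by
$$
1-\frac{J(H_0\Theta)+\log2}{r\log P}\ \ge\ \frac{\eta}{2r}
$$
once $P$ is large, uniformly in the code and its length. Hence $p^*(r\log P)\ge\frac{\eta}{4r}\Pr[\mathcal E]$. Letting $P\to\infty$ and then $\eta\downarrow0$ proves (25). ∎

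*Discussion:*

(1) Proposition 4 identifies exactly when the robustness in [1] survives at the level of diversity. The argument of $d^*$ in (25) is $r/\gamma+(1-1/\gamma)M$, and $d^*$ is convex with $d^*(M)=0$. So for $\gamma>1$ and $0<r<m$, we have $d_\gamma(r)=d^*(r)$ precisely when $d^*$ is affine on $[r,M]$. That is, *the interference costs no diversity if and only if $N\ge M$ and $r\ge M-1$.* Only for $M=1$ does this cover every rate.

(2) For $M=N=2$ and $0<r\le2$, the tradeoff is $\max(6-2\gamma-3r,\ 2-r)$. As $\gamma$ grows from $1$ to $2$, the diversity near $r=0$ falls from $4$ to $2$. In general, for $N\ge M$ and $\gamma\ge M$, the tradeoff on $0<r\le M$ is the single line $(N-M+1)(M-r)$.

(3) The density assumption in Proposition 3 cannot simply be dropped. If $H$ is deterministic, diagonalizing it and applying Costa's scheme removes the interference entirely. Under any fixed density, however, a white input is optimal to within $o(1)$ when $\kappa>0$. Steering toward the mean of $H$ gains nothing asymptotically, although the speed of convergence depends on the density. At the critical value $\kappa=0$, we have shown that the pre-log is zero, but we have not determined the exact order of $C_\epsilon$.

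## IV. Application to Quasi-Static Fading BC

Proposition 1 does not require Gaussian interference, and the matrix $V$ may equally be a codeword of a broadcast code. This section uses it to bound outage capacity regions when the encoder has several antennas.

### A. Background Overview

For the scalar quasi-static BC without transmit channel state information, DPC achieves an outage rate region equal to the capacity region of a BC without fading [1]; see also [15]. With several transmit antennas and isotropic fading, symmetry limits what the additional antennas can offer [16]. If the users' fading laws have different means, that argument is unavailable, and the encoder might hope to separate the users in space.

Lapidoth, Shamai and Wigger [17] conjectured that channel knowledge of finite precision gives no multiplexing gain. Davoodi and Jafar [8] proved this when the fading has a bounded joint density over time. That hypothesis excludes a matrix held constant over the block, and in related networks the coherence time is known to affect the degrees of freedom [9]. Moreover, for a constant channel drawn from a generic finite set, interference alignment does give a multiplexing gain [18].

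We treat constant channels with a density, under the assumption that the users' SNR are widely separated. The model is
$$
Y_k=\sqrt{\rho_k}\,H_kX+Z_k,\qquad k=1,\dots,K,
$$
with $X\in\mathbb C^{M\times n}$, $\frac1n\mathbf E\|X\|^2\le1$, unit-variance noise, and independent messages $W_k$. The $N_k\times M$ matrix $H_k$ has a fixed law, is constant over the block, and is known to decoder $k$ but not to the encoder. We take $\rho_k=\rho^{a_k}$ with $a_1>a_2\ge\dots\ge a_K>0$.

For $\underline\epsilon\in(0,1)^K$, the outage capacity region $\mathcal C^{\rm out}(\rho,\underline\epsilon)$ is defined as in Section I, with decoder $k$ allowed outage probability $\epsilon_k$. Let $C_1(\rho_1,\epsilon)$ be the outage capacity of decoder 1 when it is served alone.

### B. Throughput

**Proposition 5.** *Suppose that $H_1$ has a density and that $a_2<a_1\min(M,N_1)/M$. For every $\eta\in(0,1-\epsilon_1)$ and all sufficiently large $\rho$, every rate vector in $\mathcal C^{\rm out}(\rho,\underline\epsilon)$ satisfies*
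$$
\sum_{k=1}^KR_k\le C_1(\rho_1,\epsilon_1+\eta)+\eta. \tag{27}
$$

Thus, up to an arbitrarily small slack in rate and outage, serving only the strongest user maximizes the throughput. The other users may have any number of antennas, and their channels may even be deterministic.

*Proof of Proposition 5:* Define $f$ with $V=X$ and $W=W_1$. Choose $b$ such that $\Pr[\|H_k\|^2\le b]>\epsilon_k$ for all $k\ge2$, and put $\mu=b\rho_2$.

Each decoder $k\ge2$ succeeds at some realization with $\|H_k\|^2\le b$. Its output there is a degraded version of $\tilde Y=\sqrt\mu X+Z$. Fano's inequality and the independence of the messages give
$$
n\sum_{k\ge2}R_k\le I(W_2,\dots,W_K;\tilde Y|W_1)+o(n)\le nf(\mu\mathbf I)+o(n).
$$
With $\Sigma=\frac1n\mathbf E[XX^*]$, at each realization of $H_1$ we also have
$$
\tfrac1nI(W_1;Y_1)\le\log\det(\mathbf I+\rho_1H_1\Sigma H_1^*)-f(\rho_1H_1^*H_1).
$$
Applying Fano's inequality to decoder 1, we can therefore choose one sufficiently long code for which
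$$
\sum_kR_k\le\log\det(\mathbf I+\rho_1H_1\Sigma H_1^*)+\big[f(\mu\mathbf I)-f(\rho_1H_1^*H_1)\big]^++\frac\eta3 \tag{28}
$$
with probability at least $1-\epsilon_1-\eta/2$.

We claim that the bracketed term tends to zero in probability as $\rho\to\infty$, for any choice of the codes. Fix a full-rank $H_0$, and let $\Lambda=\rho_1H_0^*H_0+\nu\mathbf I$ with $\nu=1/\log\rho$. By (4), adding $\nu\mathbf I$ raises $f$ by at most
$$
f(\nu\mathbf I)\le\log\det(\mathbf I+\nu\Sigma)\le\nu.
$$
Here $\lambda=\rho_1^{\min(M,N_1)/M+o(1)}$ and $L=O(\log\rho)$. By the hypothesis on $a_2$, $\log(\lambda/\mu)$ grows like a positive multiple of $\log\rho$. The claim follows from (10), (11) and the transfer principle.

For large $\rho$, the log-determinant in (28) thus exceeds $\sum_kR_k-\eta$ with probability at least $1-\epsilon_1-\eta$. A single-user Gaussian code with covariance $\Sigma$ then shows that $C_1(\rho_1,\epsilon_1+\eta)\ge\sum_kR_k-\eta$. ∎

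### C. Single-Antenna Decoders

Let $N_k=1$ for all $k$, and suppose that each $H_k$ has a density. Choose $g_k>0$ with $\Pr[|H_{k,1}|^2\le g_k]=\epsilon_k$, where $H_{k,1}$ is the gain from the first transmit antenna. Using that antenna alone, the DPC scheme of [1, Proposition 1] achieves all rate vectors below
$$
R_k^{\rm dpc}=\log\frac{1+q_kg_k\rho_k}{1+q_{k-1}g_k\rho_k},\qquad 0=q_0\le q_1\le\dots\le q_K=1. \tag{29}
$$
Here $q_k$ is the total power assigned to users $1,\dots,k$.

**Proposition 6.** *In this setting, suppose that $a_{k+1}<a_k/M$ for $k=1,\dots,K-1$. There is a constant $c$ such that, for all sufficiently large $\rho$, every $(R_1,\dots,R_K)\in\mathcal C^{\rm out}(\rho,\underline\epsilon)$ satisfies $R_k\le R_k^{\rm dpc}+c$ for all $k$, for some power allocation in (29).*

Under this separation, the scalar scheme of [1] is therefore within a constant of optimal against all codes that use the $M$ antennas.

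*Proof of Proposition 6:* Put $T_k=\sum_{j\ge k}R_j$ and $T_{K+1}=0$. The outage capacity of a single-antenna decoder served alone is at most $\log\rho_k+O(1)$. For $k<K$, apply Proposition 5 to users $k,\dots,K$. Its proof allows randomized encoders, so the other messages may be treated as encoder randomness. This gives
$$
T_k\le\log\rho_k+O(1),\qquad k=1,\dots,K.
$$
Choose $q_k=e^{-T_{k+1}}$ for $k\ge1$. Then $q_{k-1}\le e^{-T_k}$ for every $k$, and
$$
R_k^{\rm dpc}\ge\log\frac{e^{-T_{k+1}}g_k\rho_k}{1+e^{-T_k}g_k\rho_k}=R_k-\log\Big(1+\frac{e^{T_k}}{g_k\rho_k}\Big)\ge R_k-O(1).
$$
The constants depend neither on $\rho$ nor on the rate vector. ∎
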